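# The Shape Hessian of a Quadratic Tracking Functional from a Two-Domain Reciprocity Identity

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the formula of Kasumba and Kunisch for the shape Hessian of the $L^2$ tracking cost constrained by the Dirichlet problem for the Poisson equation. The difference of the shape derivatives on two domains is written exactly as an integral over their symmetric difference. The Hessian then follows from continuity of the state and adjoint variables, with neither their derivatives nor a rate of convergence. The domain and the deformation fields are of class $C^{2,1}$, the data lie in $H^1$, and the square of the desired state lies in $W^{2,1}$ near the boundary. The last condition, which the original statement leaves implicit, concerns only a term independent of the state and cannot be omitted.

**Keywords** Shape optimization · Shape Hessian · Reciprocity · Adjoint state

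**Mathematics Subject Classification** 49Q10 · 49Q12 · 35Q93

## 1 Introduction

Second order shape derivatives govern the stability of optimal domains [1] and enter Newton-type methods. Their computation goes back to Fujii [2] and Simon [3], who differentiate the state with respect to the domain and apply the chain rule; see the monographs [4, 5]. Several methods avoid this differentiation. Delfour and Zolésio [6] extend the states to the whole space and invoke a theorem on the differentiability of saddle points. Kasumba and Kunisch [7], building on [8], re-arrange the difference quotient of the cost and estimate the remainders. For this they need the transported state and adjoint state to vary by $o(t^{1/2})$ in $H^2$. The averaged adjoint method [9, 10], applied to second derivatives in [11], yields volume expressions on a reference domain, which are afterwards converted to boundary form.

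In this paper we give a simpler proof of the main result of [7], its Theorem 4.1, for $C^{2,1}$ domains and fields and $H^1$ data. Given two domains, we test the equations of each with the solutions of the other. This produces one function whose integral over either domain is the state-dependent part of the shape derivative on that domain. The difference quotient of this part is therefore an integral over a thin layer, with no remainder, and the Hessian is read off from the boundary values of the integrand.

One point in the statement needs care. The formula in [7] contains the trace of $\nabla(y_d^2)$, although the desired state $y_d$ is only assumed to be in $H^1$. Under that assumption alone the Hessian may fail to exist (Remark 4.1). We show that, for $y_d\in H^1$, the only obstruction is the term $\frac12\int_\Omega y_d^2$, and that the formula holds when $y_d^2\in W^{2,1}$ near the boundary.

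Several ingredients are borrowed. The extension of the states, the weak forms with boundary terms written as divergences, and the second pair of adjoint states come from [6] and also appear in [7]. Testing one solution against another is the classical reciprocity argument of Green and Betti. Replacing a rate of convergence by an exact identity is also the principle of the averaged adjoint method [9, 10]. The step that we have not found in the literature is the two-domain identity for the shape derivative, Proposition 4.1.

Section 2 fixes the setting. The shape derivative is obtained in Sect. 3 and the shape Hessian in Sect. 4. Section 5 contains the conclusions.

## 2 Problem Setting, Notations and Definitions

Let $\Omega\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$ of class $C^{2,1}$ and outer normal $\mathbf n$, and let $f,y_d\in H^1(\mathbb R^d)$. The cost is

$$J(\Omega)=\frac12\int_\Omega|y-y_d|^2\,dx, \tag{1}$$

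and the state $y$ and the adjoint state $p$ solve

$$-\Delta y=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2}$$

$$-\Delta p=y-y_d\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma. \tag{3}$$

Since $\int_\Omega fp=\int_\Omega\nabla y\cdot\nabla p=\int_\Omega(y-y_d)y$, we have $J=j+q$ with

$$j(\Omega):=\frac12\int_\Omega(fp-y_dy)\,dx,\qquad q(\Omega):=\frac12\int_\Omega y_d^2\,dx. \tag{4}$$

Besides the trace and divergence theorems, we use two standard results, for $k=2,3$.

**(R)** The map $u\mapsto(\Delta u,u|_\Gamma)$ is an isomorphism from $H^k(\Omega)$ onto $H^{k-2}(\Omega)\times H^{k-1/2}(\Gamma)$ [12, Theorem I.1.8]. In particular, $y,p\in H^3(\Omega)$.

**(E)** There is a bounded linear extension operator $E:H^k(\Omega)\to H^k(\mathbb R^d)$ [13, Chap. VI].

### 2.1 Shape Derivative

Let $\mathscr T_{\rm ad}$ be the space of compactly supported $C^{2,1}$ vector fields on $\mathbb R^d$. In [7], data and fields are given on a hold-all domain $\mathscr D$. That setting reduces to ours by a cut-off if $\bar\Omega\subset\mathscr D$, and by extension if $\mathscr D$ is Lipschitz.

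For $\mathbf W\in\mathscr T_{\rm ad}$ and small $t\ge0$, the map $T_t:=\mathrm{id}+t\mathbf W$ is a $C^{2,1}$ diffeomorphism of $\mathbb R^d$. Thus $\Omega_t:=T_t(\Omega)$ is again of class $C^{2,1}$, with boundary $\Gamma_t$. All limits below are taken as $t\downarrow0$.

**Definition 2.1** The Eulerian derivative of $J$ in the direction $\mathbf W$ is
$$dJ(\Omega)\mathbf W:=\lim\frac{J(\Omega_t)-J(\Omega)}t .$$

### 2.2 Shape Hessian

**Definition 2.2** For $\mathbf V,\mathbf W\in\mathscr T_{\rm ad}$, and with $\Omega_t$ generated by $\mathbf W$, set
$$d^2J(\Omega)(\mathbf V,\mathbf W):=\lim\frac{dJ(\Omega_t)\mathbf V-dJ(\Omega)\mathbf V}t .$$
We call $J$ twice shape differentiable at $\Omega$ if this limit exists for all $\mathbf V,\mathbf W$ and is bilinear and continuous.

The same definitions apply to $j$ and $q$.

## 3 Shape Derivative via Reciprocity

We treat (2) and (3) as one symmetric system. For pairs of functions $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, write

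$$X*Y:=X_1Y_2+X_2Y_1,\qquad \nabla X*\nabla Y:=\nabla X_1\cdot\nabla Y_2+\nabla X_2\cdot\nabla Y_1,$$

and $\mathscr AX:=(\Delta X_1,\Delta X_2+X_1)$. With $U:=(y,p)$ and $F:=(f,-y_d)$, equations (2)–(4) read

$$\mathscr AU+F=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\Gamma,\qquad 2j(\Omega)=\int_\Omega F*U\,dx. \tag{5}$$

The density

$$e(X,Y):=\mathscr AX*Y+\nabla X*\nabla Y+X*\Delta Y \tag{6}$$

is symmetric in $X$ and $Y$, because $\mathscr AX*Y=\Delta X*Y+X_1Y_1$. Its last two terms form a divergence, so for $X,Y\in H^2(\Omega)^2$,

$$\int_\Omega e(X,Y)\,dx=\int_\Omega\mathscr AX*Y\,dx+\int_\Gamma X*\partial_{\mathbf n}Y\,d\Gamma. \tag{7}$$

Taking $X=U$ gives

$$\int_\Omega\big(e(U,Y)+F*Y\big)\,dx=0\qquad\text{for all }Y\in H^2(\Omega)^2. \tag{8}$$

No boundary condition is imposed on $Y$. It may therefore be the extension of a solution from another domain.

### 3.1 Preliminary Results

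Let $0\le k\le3$ and $1\le r<\infty$. Since $T_t^{\pm1}-\mathrm{id}\to0$ in $W^{3,\infty}$, composition with $T_t^{\pm1}$ is uniformly bounded on $W^{k,r}(\mathbb R^d)$ and tends to the identity on the dense subspace $C_c^\infty$. Hence

$$g_t\to g\ \text{ in }W^{k,r}\quad\Longrightarrow\quad g_t\circ T_t^{\pm1}\to g\ \text{ in }W^{k,r}. \tag{9}$$

The difference quotient $\delta_tg:=(g\circ T_t-g)/t$ equals $\int_0^1\mathbf W\cdot(\nabla g)\circ T_{st}\,ds$, and so

$$g_t\to g\ \text{ in }W^{1,r}\quad\Longrightarrow\quad\delta_tg_t\to\mathbf W\cdot\nabla g\ \text{ in }L^r. \tag{10}$$

The first part of the next lemma is the usual transport formula. The second says that a factor vanishing on the boundary contributes nothing to it.

**Lemma 3.1** *Let $\chi_t:=(1_{\Omega_t}-1_\Omega)/t$.*

1. *If $g_t\to g$ in $W^{1,1}(\mathbb R^d)$, then $\int\chi_tg_t\,dx\to\int_\Gamma g\,\mathbf W\cdot\mathbf n\,d\Gamma$.*
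2. *Let $a_t\to a$ in $H^1(\mathbb R^d)$. If $a_t=0$ on $\Gamma$ for all $t$, or $a_t=0$ on $\Gamma_t$ for all $t$, then $\chi_ta_t\to0$ in $L^2(\mathbb R^d)$.*

*Proof* (1) With $I_t:=\det DT_t$, a change of variables and (10) give

$$\int\chi_tg_t\,dx=\int_\Omega\Big(I_t\,\delta_tg_t+\frac{I_t-1}t\,g_t\Big)dx\to\int_\Omega\operatorname{div}(g\mathbf W)\,dx .$$

(2) Since $1_{\Omega_t}\circ T_t=1_\Omega$, we have

$$(\chi_ta_t)\circ T_t=1_\Omega\,\delta_ta_t-\delta_t(1_\Omega a_t),\qquad \chi_ta_t=1_\Omega\,\delta_ta_t-\delta_t(1_{\Omega_t}a_t).$$

Use the first identity in the first case and the second in the second. Because of the zero trace, the truncated function lies in $H^1(\mathbb R^d)$ and its gradient is the truncation of $\nabla a_t$. It therefore converges to $1_\Omega a$ in $H^1(\mathbb R^d)$. By (10), the right-hand side tends in $L^2$ to $1_\Omega\mathbf W\cdot\nabla a-\mathbf W\cdot\nabla(1_\Omega a)=0$. □

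Let $U_t$ be the solution of (5) on $\Omega_t$. We extend every function $X$ on $\Omega_t$ to $\mathbb R^d$ as $(E(X\circ T_t))\circ T_t^{-1}$ and keep its name. At $t=0$ this is $EX$.

**Lemma 3.2** *$U_t\to U$ in $H^3(\mathbb R^d)^2$.*

*Proof* For $k=2,3$, consider

$$\mathscr L_tX:=\big((\mathscr A(X\circ T_t^{-1}))\circ T_t,\ X|_\Gamma\big)$$

as an operator from $H^k(\Omega)^2$ to $H^{k-2}(\Omega)^2\times H^{k-1/2}(\Gamma)^2$. Since $\mathscr A$ is triangular, $\mathscr L_0$ is invertible by (R). The coefficients of $\mathscr L_t$ converge to those of $\mathscr L_0$ in $W^{1,\infty}$. Hence $\mathscr L_t\to\mathscr L_0$, and so $\mathscr L_t^{-1}\to\mathscr L_0^{-1}$, in operator norm. By (9),

$$U_t\circ T_t=\mathscr L_t^{-1}(-F\circ T_t,0)\to U\quad\text{in }H^3(\Omega)^2 .$$

Now apply (E) and (9). □

### 3.2 Shape Derivative

The first order formula is classical. We prove it because the argument is the model for the second order.

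**Theorem 3.1** *Let $\Omega$ be a bounded $C^{2,1}$ domain, $f,y_d\in H^1(\mathbb R^d)$ and $\mathbf W\in\mathscr T_{\rm ad}$. Then $dJ(\Omega)\mathbf W$ exists and is the sum of*

$$dj(\Omega)\mathbf W=\int_\Gamma\nabla y\cdot\nabla p\;\mathbf W\cdot\mathbf n\,d\Gamma,\qquad dq(\Omega)\mathbf W=\frac12\int_\Gamma y_d^2\;\mathbf W\cdot\mathbf n\,d\Gamma. \tag{11}$$

*Proof* Put $h_t:=e(U,U_t)+F*(U+U_t)$. By (8) with $Y=U_t$, and (5), we have $\int_\Omega h_t=2j(\Omega)$. As $h_t$ is symmetric in the two domains, also $\int_{\Omega_t}h_t=2j(\Omega_t)$. Thus

$$2\,\frac{j(\Omega_t)-j(\Omega)}t=\int\chi_th_t\,dx .$$

By Lemma 3.2, each term of $h_t$ is a product of two factors converging in $H^1$, so $h_t\to h_0$ in $W^{1,1}$. Since $U=0$ on $\Gamma$, the trace of $h_0$ is $\nabla U*\nabla U=2\nabla y\cdot\nabla p$. Lemma 3.1(1), applied to $h_t$ and to $y_d^2\in W^{1,1}$, gives (11). □

## 4 Shape Hessian via Reciprocity

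Fix $\mathbf V\in\mathscr T_{\rm ad}$. As in [6, 7], the second adjoint pair $Z:=(\hat\Sigma,\hat P)\in H^2(\Omega)^2$ is defined by

$$\begin{aligned}-\Delta\hat\Sigma&=0\ \text{ in }\Omega,&\qquad\hat\Sigma&=-\partial_{\mathbf n}y\;\mathbf V\cdot\mathbf n\ \text{ on }\Gamma,\\ -\Delta\hat P&=\hat\Sigma\ \text{ in }\Omega,&\hat P&=-\partial_{\mathbf n}p\;\mathbf V\cdot\mathbf n\ \text{ on }\Gamma.\end{aligned} \tag{12}$$

On $\Gamma$ the gradients of $y$ and $p$ are normal. So (12) says that $\mathscr AZ=0$ in $\Omega$ and $Z=-\mathbf V\cdot\nabla U$ on $\Gamma$, and $Z$ exists by (R). For the same reason, $Z*\partial_{\mathbf n}Y=-(\nabla U*\nabla Y)\,\mathbf V\cdot\mathbf n$ on $\Gamma$. Taking $X=Z$ in (7) therefore gives

$$\int_\Omega\Big(e(Z,Y)+\operatorname{div}\big((\nabla U*\nabla Y)\mathbf V\big)\Big)dx=0\qquad\text{for all }Y\in H^2(\Omega)^2. \tag{13}$$

### 4.1 Preliminary Results

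The following identity is the main step. The two domains in it need not be close to each other.

**Proposition 4.1** *Let $\Omega$ and $\tilde\Omega$ be bounded $C^{2,1}$ domains. Let $U,Z$ and $\tilde U,\tilde Z$ be the corresponding solutions of (5) and (12), extended in any way to $H^2(\mathbb R^d)^2$. Set*

$$K:=e(U,\tilde Z)+e(\tilde U,Z)+F*(Z+\tilde Z)+\operatorname{div}\big((\nabla U*\nabla\tilde U)\mathbf V\big).$$

*Then*

$$2\,dj(\Omega)\mathbf V=\int_\Omega K\,dx,\qquad 2\,dj(\tilde\Omega)\mathbf V=\int_{\tilde\Omega}K\,dx. \tag{14}$$

*Proof* By (8) with $Y=\tilde Z$ and (13) with $Y=\tilde U$, all terms of $\int_\Omega K$ cancel except $\int_\Omega F*Z$. By (8) with $Y=Z$, (13) with $Y=U$, and (11),

$$\int_\Omega F*Z\,dx=-\int_\Omega e(U,Z)\,dx=\int_\Omega\operatorname{div}\big((\nabla U*\nabla U)\mathbf V\big)\,dx=2\,dj(\Omega)\mathbf V .$$

This is the first identity. The second follows because $K$ is symmetric in the two domains. □

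Let $Z_t$ be the solution of (12) on $\Omega_t$, extended as in Sect. 3.1.

**Lemma 4.1** *$Z_t\to Z$ in $H^2(\mathbb R^d)^2$.*

*Proof* We have $Z_t\circ T_t=\mathscr L_t^{-1}\big(0,-((\mathbf V\cdot\nabla U_t)\circ T_t)|_\Gamma\big)$. The boundary datum converges in $H^{3/2}(\Gamma)^2$ by Lemma 3.2 and (9). Conclude as in Lemma 3.2, with $k=2$. □

### 4.2 Shape Hessian

**Theorem 4.1** *Let $\Omega$ be a bounded $C^{2,1}$ domain, $f,y_d\in H^1(\mathbb R^d)$ and $\mathbf V,\mathbf W\in\mathscr T_{\rm ad}$. Let $y,p,\hat\Sigma,\hat P$ solve (2), (3) and (12).*

1. *The functional $j=J-q$ is twice shape differentiable at $\Omega$, and*
$$d^2j(\Omega)(\mathbf V,\mathbf W)=\int_\Gamma\Big(\nabla y\cdot\nabla\hat P+\nabla p\cdot\nabla\hat\Sigma+\operatorname{div}\big([\nabla y\cdot\nabla p]\mathbf V\big)\Big)\mathbf W\cdot\mathbf n\,d\Gamma. \tag{15}$$
*In particular, $d^2J(\Omega)(\mathbf V,\mathbf W)$ exists if and only if $d^2q(\Omega)(\mathbf V,\mathbf W)$ does.*

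2. *If moreover $y_d^2\in W^{2,1}$ in a neighborhood of $\Gamma$, for instance if $y_d\in H^2$, then $J$ is twice shape differentiable at $\Omega$, and*
$$d^2J(\Omega)(\mathbf V,\mathbf W)=\int_\Gamma\Big(\nabla y\cdot\nabla\hat P+\nabla p\cdot\nabla\hat\Sigma+\operatorname{div}\big(\big[\tfrac12y_d^2+\nabla y\cdot\nabla p\big]\mathbf V\big)\Big)\mathbf W\cdot\mathbf n\,d\Gamma. \tag{16}$$

*Proof* (1) Apply Proposition 4.1 with $\tilde\Omega=\Omega_t$ and expand $e$ by (6). This gives

$$2\,\frac{dj(\Omega_t)\mathbf V-dj(\Omega)\mathbf V}t=\int\chi_tg_t\,dx+\int\big(\chi_tU*\Delta Z_t+\chi_tU_t*\Delta Z\big)\,dx,$$

where

$$g_t:=(\mathscr AU+F)*Z_t+(\mathscr AU_t+F)*Z+\nabla U*\nabla Z_t+\nabla U_t*\nabla Z+\operatorname{div}\big((\nabla U*\nabla U_t)\mathbf V\big).$$

The second integral tends to zero, since $\chi_tU$ and $\chi_tU_t$ tend to zero in $L^2$ by Lemma 3.1(2), while $\Delta Z_t$ is bounded in $L^2$.

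By Lemmas 3.2 and 4.1, each term of $g_t$ is, up to a fixed Lipschitz coefficient, a product of two factors converging in $H^1$. Hence $g_t\to g_0$ in $W^{1,1}$. In $\Omega$, where $\mathscr AU+F=0$,

$$g_0=2\Big(\nabla y\cdot\nabla\hat P+\nabla p\cdot\nabla\hat\Sigma+\operatorname{div}\big([\nabla y\cdot\nabla p]\mathbf V\big)\Big).$$

Lemma 3.1(1) now gives (15). By (R), the map $\mathbf V\mapsto Z$ is linear and continuous into $H^2(\Omega)^2$, so (15) is bilinear and continuous.

(2) By (11), the difference quotient of $dq(\Omega_t)\mathbf V$ is $\int\chi_t\operatorname{div}(\frac12y_d^2\mathbf V)\,dx$. For small $t$, the function $\chi_t$ vanishes outside any given neighborhood of $\Gamma$. After a cut-off, Lemma 3.1(1) applies and gives the limit $\int_\Gamma\operatorname{div}(\frac12y_d^2\mathbf V)\,\mathbf W\cdot\mathbf n\,d\Gamma$, which is bilinear and continuous. Adding (15) yields (16). □

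*Remark 4.1* The additional assumption in part (2) cannot be omitted. Let $\Omega$ be the unit ball and $f=0$. For $|x|\le2$, let $\mathbf V(x)=\mathbf W(x)=x$ and $y_d(x)=1+(|x|-1)_+^{3/4}$, with a smooth cut-off further out. Then $y_d\in H^1(\mathbb R^d)$, the state vanishes on every domain, and

$$dJ(\Omega_t)\mathbf V=\tfrac12|\Gamma|\,(1+t)^d\,(1+t^{3/4})^2 .$$

This has no finite derivative at $t=0$. Theorem 4.1 of [7] must therefore be read with a condition that gives meaning to the trace of $\nabla(y_d^2)$.

*Remark 4.2* In [7], the product $\nabla y\cdot\nabla p$ is linearized about the reference domain. This leaves a remainder quadratic in the increments of the states, and that remainder is the source of the exponent $1/2$. In Proposition 4.1, the product $\nabla U*\nabla\tilde U$ takes one factor from each domain, and no remainder arises. The derivatives of the transported equations and the smooth approximations of [7, Lemma 4.3] are not needed either.

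*Remark 4.3* Under the present assumptions the state is in fact shape differentiable, so (16) can also be reached by the chain rule [3, 5]. That route proves differentiability of the transported states, passes to their shape derivatives, and identifies the boundary value problems these solve. It then differentiates the moving integrals, and finally uses Green's formula to interchange $\mathbf V$ and $\mathbf W$ in the first two terms. Of this analysis of the states, the proof above keeps only their continuity.

## 5 Conclusions

For the cost (1), under the assumptions of Theorem 4.1, both shape derivatives follow from Green's formula (7), the transport formula, and continuous dependence of the Dirichlet problem on the domain. The exact identity (14) relies on the linearity of the state equation and on the cost being quadratic. Other costs, including the gradient functional discussed in the closing remarks of [7], have not been treated here.
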